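# Trapped at Saddle Points by Communication Compression: The Dimension Dependence of Perturbed Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed gradient descent escapes saddle points at a cost that is only polylogarithmic in the dimension $d$. We ask whether this survives error feedback with a contractive compressor, and show that it does not. A deterministic, memoryless compressor can use the injected noise to hold both classical error feedback (EF) and Power-EF at a strict saddle point for $e^{\Omega(d)}$ iterations. Neither a larger perturbation nor a larger contraction exponent helps, and the compressor can be a sparsifier.

We also prove a general escape theorem that matches the construction. With exact gradients and $\mu$-compressors, the worst-case number of iterations to find an $\epsilon$-second-order stationary point is $\tilde\Theta(d/(\mu\epsilon^2))$ for EF and $\tilde\Theta(d/(\mu^2\epsilon^2))$ for Power-EF. If the server adds the perturbation after decompression, the factor $d$ becomes $d^{1/2}$ and $d^{1/3}$, respectively, and these exponents are also sharp. With stochastic gradients, the escape theorem improves the existing second-order complexity bounds for both methods.

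## 1 Introduction

In federated learning, $n$ clients and a server minimize a nonconvex average $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. To save bandwidth, the clients pass their messages through a lossy compressor. The usual analysis assumes only that the compressor is contractive: its squared error is at most $1-\mu$ times the squared norm of its input.

**Error feedback.** Under error feedback, each client stores what it has failed to transmit and sends it later. The accumulated error then stays bounded, so every gradient eventually reaches the model. Power-EF (Chen, Li and Chi, 2023) obtains this property without any similarity assumption on the local objectives.

**Escaping saddle points.** Without compression, isotropic noise upgrades first-order guarantees to second-order ones at a polylogarithmic cost (Jin et al., 2017, 2021). Avdiukhin and Yaroslavtsev (2021) and Chen, Li and Chi (2023) use such noise together with error feedback. For general compressors, both analyses pay a factor $d$. It is explicit in the first work, and enters the second through the perturbation radius.

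**Motivation.** Since error feedback eventually delivers all of the noise, one might expect this factor to be an artifact of the proofs. However, the noise also enlarges the input of the compressor, and with it the error the compressor is allowed to make. Only a $1/d$ share of the noise energy lies along a given escape direction, whereas all of the error may lie there. This leads to our question:

> *Can a compressor use the perturbation to keep error feedback at a saddle point, and what does it cost to rule this out?*

### 1.1 Our contribution

- **Exponentially long trapping.** At a saddle point of curvature $-\gamma$, EF with step size $\eta$ can be trapped once $\eta\gamma\gg\mu/d$, and Power-EF once $\eta\gamma\gg\mu^2/d$. One compressor works for every perturbation radius, contraction exponent and number of clients (Theorem 4.1). A sparsifier that only copies entries of its input can also trap both methods (Theorem 4.2).
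- **A general escape theorem.** A mean-square bound on the accumulated error suffices for second-order convergence (Theorem 4.3). This needs no error resets, sub-Gaussian noise or upper bound on $f$. It gives the improved rates in Table 2.
- **Tight complexity.** With exact gradients, the two sides match up to logarithms (Theorem 4.5 and Table 1). For these methods, second-order stationarity is polynomially more expensive in $d$ than first-order stationarity.

**Table 1.** Iterations with exact gradients and $\mu\le1/2$, in units of $L\Delta/\epsilon^2$. The conditions are in Theorem 4.5.

| Method | First order | Second order, client-side noise | Second order, server-side noise (fixed $\mu$) |
|---|---|---|---|
| No compression | $O(1)$ | $\tilde O(1)$ | $\tilde O(1)$ |
| EF | $O(1/\mu)$ | $\tilde\Theta(d/\mu)$ | $\tilde\Theta(d^{1/2})$ |
| Power-EF | $O(1/\mu)$ | $\tilde\Theta(d/\mu^2)$ | $\tilde\Theta(d^{1/3})$ |

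**Table 2.** Stochastic gradient queries and compressed messages per client for second-order stationarity, up to logarithms, with general compressors and Lipschitz stochastic gradients. The third row lists two terms obtained by substituting that paper's radius $r\asymp\sigma\sqrt{\iota d\log d}$ into its second-order theorem. That theorem holds with high probability, while our guarantee is for a random iterate with probability $3/4$.

| Method | Complexity |
|---|---|
| EF with uncompressed resets, $n=1$ (Avdiukhin and Yaroslavtsev) | $\frac1{\epsilon^4}+\frac{\sqrt{1-\mu}}{\mu\epsilon^3}+\frac{d(1-\mu)}{\mu^2\epsilon^{2.5}}$ |
| EF without resets, $n=1$ (Corollary 4.4) | $\frac1{\epsilon^4}+\frac{d(1-\mu)}{\mu\epsilon^2}$ |
| Power-EF, heterogeneous data (Chen, Li and Chi) | at least $\frac d{n\epsilon^4}+\frac{\mu n+d}{\mu^3\epsilon^{2.5}}$ |
| Power-EF, heterogeneous data (Corollary 4.4) | $\frac1{n\epsilon^4}+\frac{\sqrt d}{\mu^{1.5}\epsilon^3}+\frac d{\mu^3\epsilon^2}$ |

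### 1.2 Related works

**Communication compression.** The analysis of EF through corrected iterates goes back to Stich et al. (2018) and Karimireddy et al. (2019). First-order guarantees for heterogeneous data include Richtárik et al. (2021), Fatkhullin et al. (2023) and Gao et al. (2024). Huang et al. (2022) prove first-order lower bounds and introduce the repeated compression module used in Power-EF. Berg Thomsen et al. (2025, 2026) give tight analyses of error feedback for convex problems.

The closest works are the two second-order analyses in Table 2. Avdiukhin and Yaroslavtsev also remove the factor $d$ for *linear* compressors such as Random-$k$. Our lower bound shows that this cannot extend to all contractive compressors. We know of no earlier dimension-dependent lower bound for escaping saddle points with error feedback.

**Saddle points and inexact gradients.** Yin et al. (2019) show that an adversary who corrupts each gradient can block escape, and Davis et al. (2022) prove escape for sufficiently accurate inexact oracles. In those models the errors are never repaid. Our adversary is more restricted: it is a fixed map that sees only its current input, and its errors are returned to it.

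Our construction imitates the gradient reflection of gentlest ascent dynamics (E and Zhou, 2011), using pole placement from linear control. Our upper bound uses the reflection coupling of Jin et al. (2021), in the form adapted to error feedback by Avdiukhin and Yaroslavtsev. The new step is to estimate this coupling in a weighted mean-square norm, one Hessian eigendirection at a time.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_{t,j}$ for coordinate $j$ of $x_t$. The letters $c,C$ denote small and large positive absolute constants that may change between occurrences. Tildes in $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

## 2 Problem Formulation

### 2.1 Objective and gradient oracle

**Assumption 2.1.** We have $f(x_0)-\inf f\le\Delta$, the Hessian $\nabla^2f$ is $\rho$-Lipschitz, and
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'.$$

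**Assumption 2.2.** Client $i$ observes $\tilde\nabla f_i(x)=\nabla f_i(x)+Z_i(x,\omega)$, with samples $\omega$ independent across clients and queries. Moreover $\mathbb EZ_i=0$, $\mathbb E\|Z_i\|^2\le\sigma^2$, and
$$\frac1n\sum_i\mathbb E\|Z_i(x,\omega)-Z_i(x',\omega)\|^2\le\ell^2\|x-x'\|^2.$$

Exact gradients correspond to $\sigma=\ell=0$. A point $x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$. We assume $\epsilon\le L^2/\rho$ and $\Delta\ge\sqrt{\epsilon^3/\rho}$ throughout, and set
$$\Phi=L\Delta+\frac1n\sum_i\|\nabla f_i(x_0)\|^2.$$

### 2.2 Communication compression

**Definition 2.3.** A map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a *$\mu$-compressor* if its residual $\mathcal D(a)=a-\mathcal C(a)$ satisfies $\|\mathcal D(a)\|\le q\|a\|$ for all $a$, where $q=\sqrt{1-\mu}$.

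The map $\mathrm{FCC}_p(a)=a-\mathcal D^p(a)$ can be transmitted with $p$ compressed messages.

### 2.3 Perturbed error feedback

Let $\xi_t\sim\mathcal N(0,s^2I)$ be independent, where $s^2=r^2/d$ and $r$ is the perturbation radius. Client $i$ turns an input $u_t^{(i)}$ into an estimate $g_t^{(i)}$. Dropping the superscript denotes the average over clients. We consider two placements of the noise.

- *Client-side*, as in the earlier works: $u_t^{(i)}=\tilde\nabla f_i(x_t)+\xi_t$ and $x_{t+1}=x_t-\eta g_t$.
- *Server-side*: $u_t^{(i)}=\tilde\nabla f_i(x_t)$ and $x_{t+1}=x_t-\eta(g_t+\xi_t)$.

Each client starts from $e_0=e_{-1}=g_{-1}=u_{-1}=0$. Omitting the client index, it updates $e_{t+1}=e_t+u_t-g_t$, where
$$\begin{aligned}
\text{EF:}\quad&g_t=\mathcal C(e_t+u_t),\\
\text{Power-EF:}\quad&g_t=g_{t-1}+w_t+\mathcal C(e_t+u_t-g_{t-1}-w_t),\qquad w_t=\mathrm{FCC}_p(e_t-e_{t-1}).
\end{aligned}$$
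Since $g_{t-1}=u_{t-1}-(e_t-e_{t-1})$, both methods satisfy $e_{t+1}=\mathcal D(a_t)$ at each client, with
$$a_t=\begin{cases}e_t+u_t&\text{(EF)},\\ e_t+u_t-u_{t-1}+\mathcal D^p(e_t-e_{t-1})&\text{(Power-EF)}.\end{cases}\tag{1}$$
Let $\zeta_t$ be the average oracle noise. In all cases, the corrected iterates $y_t=x_t-\eta e_t$ obey
$$y_{t+1}=y_t-\eta\big(\nabla f(x_t)+\zeta_t+\xi_t\big).\tag{2}$$
To treat the methods together, put $\theta=1$ for EF and $\theta=2$ for Power-EF, and define
$$d_\theta=\frac{(1-\mu)d}{\mu^\theta},\qquad \nu^2=\frac{\sigma^2}n+r^2.$$

## 3 Proposed Construction

### 3.1 Reversing the escape direction

Consider $f(x)=-\gamma x_1^2/2$ with client-side noise, and put $\alpha=\eta\gamma$. Suppose the client transmitted $g_{t,1}=-u_{t,1}$. Then $x_{t+1,1}=(1-\alpha)x_{t,1}+\eta\xi_{t,1}$, which is a stable recursion. Although every message has the wrong sign, the accumulated error telescopes:
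$$e_{t,1}=2(x_{t,1}-x_{0,1})/\eta.$$
Near the saddle this has size $s/\sqrt\alpha$. We will see that the noise in the other coordinates can sustain a residual of norm about $s\sqrt{d_\theta}$. The reversal is therefore affordable when $\alpha d_\theta\gg1$.

A compressor sees only $a_t$, so it cannot apply this rule directly. It can, however, store information in its residual, which the algorithm hands back at the next step. For $a\in\mathbb R^3$, let $U(a)=a_1-a_2+a_3$ and define linear maps
$$\begin{aligned}
K_1a&=(E,\ E,\ 0),&E&=4(a_1-a_2)+(1+\alpha)a_2,\\
K_2a&=\big(E,\ E,\ U(a)+\alpha^2a_2/8\big),&E&=8U(a)+(1+4\alpha)a_2.
\end{aligned}\tag{3}$$
The first coordinate acts on the escape direction, and the other two serve as memory.

### 3.2 The compressors

For $a\in\mathbb R^d$, write $a_{\mathrm c}=(a_1,a_2,a_3)$. Call $a$ *admissible* if $a_d\ne0$ and $\|K_\theta a_{\mathrm c}\|\le q\|a\|$.

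**Basic compressor.** Set $\mathcal D(a)=(K_\theta a_{\mathrm c},0,\dots,0)$ for admissible $a$, and $\mathcal D(a)=0$ otherwise.

**Reservoir compressor.** Fix disjoint blocks $J_1,J_2\subset\{4,\dots,d-1\}$ of size $m=\lfloor(d-4)/2\rfloor$. Given $a$, let $J$ be the block on which $a$ has smaller norm, choosing $J_1$ in a tie. If $a$ is admissible and $a_J\neq0$, set
$$\mathcal D(a)_{\mathrm c}=K_\theta a_{\mathrm c},\qquad \mathcal D(a)_J=-\sqrt{q^2\|a\|^2-\|K_\theta a_{\mathrm c}\|^2}\ \frac{a_J}{\|a_J\|},$$
with zeros elsewhere. Otherwise set $\mathcal D(a)=0$. The block $J$ carries the unused error budget to the next step.

Both maps are $\mu$-compressors. Their residuals lie in the hyperplane $\{a_d=0\}$, on which $\mathcal D$ vanishes. Hence the term $\mathcal D^p(e_t-e_{t-1})$ in (1) is zero for every $p\ge1$.

**Sparsifier.** Given $k\le d/2$, take disjoint blocks $I_1,I_2,I_3\subset\{1,\dots,k\}$ of size $m=\lfloor k/3\rfloor$, and put $v_j=\mathbf 1_{I_j}/\sqrt m$. Outside these blocks, apply Top-$k$. Inside them, compute $\tau=K_\theta(\langle v_j,a\rangle)_{j\le3}$ and treat each block $I_j$ as follows.

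1. Call a nonzero entry eligible if it has the sign of $\tau_j$ and its magnitude is at most the block's median, meaning the $\lceil m/2\rceil$-th smallest magnitude.
2. Select eligible entries in decreasing order of magnitude, breaking ties by index, until their total magnitude reaches $\sqrt m|\tau_j|$. If this is impossible with at most $m/100$ entries, select none.
3. Withhold the selected entries and transmit the others unchanged.

The output has at most $2k$ nonzero entries. Each block loses at most $1/50$ of its squared norm, so this is a $(k/d)$-compressor.

### 3.3 Discussion

The exponent $p$ cannot help Power-EF here, because $\mathrm{FCC}_p$ is already lossless on the vectors it receives. The trap comes from the final message, which is compressed only once.

Our compressors are designed for the purpose and depend on $\alpha$. They show that contractivity, even together with sparsity, does not give an almost dimension-free guarantee. We do not claim that exact Top-$k$ can be trapped.

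## 4 Performance Guarantees

All proofs are in the appendix.

**Trapping.** The first two theorems use exact gradients and assume $0<\alpha=\eta\gamma\le1/2$. They hold for both methods, for all $n,p,T\ge1$ and all $r>0$.

**Theorem 4.1 (Trapping at a strict saddle).** Suppose one of the following holds.

**(a)** The noise is client-side, $f_i(x)=-\gamma x_1^2/2$, the reservoir compressor is used, and
$$1\le\iota\le c\,d_\theta\min\{\alpha,\mu^2\},\qquad |x_{0,1}|\le s\sqrt{\eta\iota/\gamma}.$$

**(b)** The noise is server-side, $f_i(x)=\frac\gamma2\big(-x_1^2+\sum_{j\ge4}x_j^2\big)$, the basic compressor is used, and
$$1\le\iota\le c(1-\mu)d\,\alpha^{\theta+1},\qquad x_0=0.$$

Then, with probability at least $1-CTe^{-\iota}$, we have $|x_{t,1}|\le Cs\sqrt{\eta\iota/\gamma}$ for all $t<T$.

For example, fix $\eta,\gamma,r$ and $\mu<1$, and take the largest $\iota$ allowed in (a). The slab of permitted starting points then has width independent of $d$. A uniformly random point of the unit ball is therefore trapped for $e^{\Omega(d)}$ iterations with probability $1-e^{-\Omega(d)}$.

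**Theorem 4.2 (Trapping by a sparsifier).** Let $C/\alpha^2\le k\le d/2$ and
$$f_i(x)=-\tfrac\gamma2\langle v_1,x\rangle^2+\psi_i(x_{k+1},\dots,x_d),$$
with arbitrary differentiable $\psi_i$. Use client-side noise and the sparsifier, and let $\langle v_1,x_0\rangle=0$. Then, with probability at least $1-CTe^{-c\alpha k}$, we have $|\langle v_1,x_t\rangle|\le\eta r$ for all $t<T$.

**Escaping.** Call a method *buffered* if $e_0=0$, recursion (2) holds, and $(x_t,e_t)$ is a function of the samples, perturbations and independent random seeds used before step $t$. Let $\bar x$ be drawn uniformly from $x_0,\dots,x_{T-1}$, and define
$$B^2=\frac1{2T}\sum_{t<2T}\mathbb E\|e_t\|^2.$$

**Theorem 4.3 (Convergence to $\epsilon$-SOSP).** Let Assumptions 2.1 and 2.2 hold, and suppose that $r>0$ and
$$\iota\ge\max\Big\{1,\log\frac{L^3}{\rho^2\eta s^2}\Big\},\qquad \eta\le\frac1{2L},\qquad \frac{\eta\ell^2}n\le\frac{c\sqrt{\rho\epsilon}}\iota,\qquad T\ge\frac{8\iota}{\eta\sqrt{\rho\epsilon}}.$$
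Then every buffered method satisfies
$$\Pr(\bar x\text{ is not an }\epsilon\text{-SOSP})\le C\iota^4\left[\frac{\Delta}{\eta T\epsilon^2}+\frac{\eta L\nu^2}{\epsilon^2}+\frac{\eta^2L^2B^2}{\epsilon^2}+\frac{\eta L\,dB^2}{r^2}\right].$$

The first three terms also appear in first-order analysis. The last one compares the whole buffer with the noise in a single direction.

**Corollary 4.4 ($\epsilon$-SOSP complexity).** Under Assumptions 2.1 and 2.2, consider EF with $f_i=f$, or Power-EF with arbitrary $f_i$ and $p\ge\frac2\mu\log\frac{16}\mu$. There are $\eta,r$ such that, for every $\mu$-compressor, $\bar x$ is an $\epsilon$-SOSP with probability at least $3/4$ for $T=\tilde O(\Phi\Lambda/\epsilon^2)$, where
$$\Lambda=\frac{\sigma^2}{n\epsilon^2}+\frac{\ell^2}{nL\sqrt{\rho\epsilon}}+\frac{\sigma\sqrt{d_\theta}}\epsilon+\frac1\mu+\begin{cases}d_\theta&\text{(client-side)},\\ d_2^{1/(\theta+1)}&\text{(server-side)}.\end{cases}$$

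The second row of Table 2 follows from $2\sigma\sqrt{d_1}/\epsilon\le\sigma^2/\epsilon^2+d_1$. For the fourth row, use minibatches of size $p=\tilde\Theta(1/\mu)$. This divides $\sigma^2$ and $\ell^2$ by $p$, and each iteration costs $O(p)$ queries and messages.

**Tightness.** Fix a method and a placement of the noise, and take exact gradients and $f_i=f$. Let $T^*$ be the least $T$ for which some $\eta\le1/(2L)$, $r\ge0$ and $p\ge1$ make $\bar x$ an $\epsilon$-SOSP with probability at least $3/4$, for every instance of Assumption 2.1 and every $\mu$-compressor.

**Theorem 4.5 (Tight iteration complexity).** Let $\mu\le1/2$, $\epsilon\le cL^2/\rho$ and $\Delta\ge L^3/\rho^2$.

**(a)** With client-side noise, if $\mu^{2-\theta}d\ge C\log\frac{dL\Delta}{\mu\epsilon^2}$, then
$$T^*=\tilde\Theta\Big(\frac d{\mu^\theta}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$

**(b)** With server-side noise and fixed $\mu$,
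$$T^*=\tilde\Theta\Big(d^{1/(\theta+1)}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$

These lower bounds concern the algorithms of Section 2.3, not all protocols. For instance, replacing $\mathcal C$ everywhere by $\mathrm{FCC}_j$ with $j=\lceil\mu^{-1}\log 2d\rceil$ makes $d_\theta=O(1)$ in Corollary 4.4, at the price of $j$ messages per compression.

## 5 Conclusion

A contractive compressor can turn the perturbation into a means of stabilizing a saddle point. With exact gradients, we determined the resulting cost for EF and Power-EF up to logarithms, and showed that moving the noise to the server reduces it without removing it. It remains open whether exact Top-$k$ admits an almost dimension-free guarantee, and whether the stochastic terms of Corollary 4.4 are tight.

## A Technical Preparation

We use two standard Gaussian estimates. If $z$ is determined before $\xi_t$ is drawn, then $|\langle z,\xi_t\rangle|\le s\sqrt{2\iota}\|z\|$ with probability at least $1-2e^{-\iota}$. Also, $\chi^2_m\in[m/2,2m]$ with probability at least $1-2e^{-cm}$.

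The *model system* lives in $\mathbb R^3$, with $f(x)=-\gamma x_1^2/2$ and exact gradients. It consists of (2), the relation $x_t=y_t+\eta e_t$, equation (1) without the $\mathcal D^p$ term, and
$$e_{t+1}=K_\theta a_t+\delta_t,\qquad \|\delta_t\|\le\delta.$$
Here $(\delta_t)$ is an arbitrary disturbance. Quantities with negative time index are zero.

**Lemma A.1 (Stabilization).** Let $\alpha\le1/2$, $\iota\ge1$ and $|x_{0,1}|\le\eta s\sqrt{\iota/\alpha}$. There is an event of probability at least $1-CTe^{-\iota}$, depending only on $(\xi_t)$, on which for every disturbance and all $t\le T$,
$$|x_{t,1}|/\eta\le C\big(s\sqrt{\iota/\alpha}+\delta/\alpha^2\big),\tag{4}$$
$$\|K_\theta a_t\|\le C\big(s\sqrt{\iota\min\{t+1,1/\alpha\}}+\delta/\alpha^2\big).\tag{5}$$
With server-side noise, $x_0=0$ and $\delta=0$, we also have
$$\|K_\theta a_t\|^2\le C\iota s^2\alpha^2\min\{t,1/\alpha\}^3.\tag{6}$$

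*Proof.* Put $E_t=(K_\theta a_{t-1})_1$ and
$$X_t=y_{t,1}/\eta+E_t=x_{t,1}/\eta-\delta_{t-1,1}.$$
Write $\doteq$ for equality up to a linear combination of the entries of $\xi_t,\xi_{t-1},\delta_{t-1}$ and $\delta_t/\alpha$, with deterministic coefficients bounded by $C$. Then
$$u_t\doteq(-\alpha X_t,0,0),\qquad a_{t,2}\doteq E_t,\qquad X_{t+1}-X_t\doteq\alpha X_t+E_{t+1}-E_t.$$

For EF we have $a_{t,1}-a_{t,2}\doteq-\alpha X_t$, so $E_{t+1}-E_t\doteq\alpha(-4X_t+E_t)$. Set $z_t=(X_t,E_t)$.

For Power-EF put $W_t=\frac8\alpha U(e_t-u_{t-1})$. Then
$$U(a_t)=\alpha W_t/8+U(u_t)\doteq\alpha(W_t/8-X_t).$$
Using (3) and $U(K_2a)=U(a)+\alpha^2a_2/8$, we obtain
$$E_{t+1}-E_t\doteq\alpha(-8X_t+4E_t+W_t),\qquad W_{t+1}-W_t=\alpha a_{t,2}+\tfrac8\alpha U(\delta_t)\doteq\alpha E_t.$$
Set $z_t=(X_t,E_t,W_t)$.

In both cases $z_{t+1}\doteq(I+\alpha M_\theta)z_t$, where
$$M_1=\begin{pmatrix}-3&1\\-4&1\end{pmatrix},\qquad M_2=\begin{pmatrix}-7&4&1\\-8&4&1\\0&1&0\end{pmatrix}.$$
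The characteristic polynomials are $(\lambda+1)^2$ and $(\lambda+1)^3$, so $(M_\theta+I)^3=0$. Expanding $((1-\alpha)I+\alpha(M_\theta+I))^j$ gives
$$\|(I+\alpha M_\theta)^j\|\le C(1+\alpha j)^2(1-\alpha)^j\le Ce^{-\alpha j/2}.$$
Telescoping gives $\|(I+\alpha M_\theta)^j-I\|\le C\alpha j$. The off-diagonal entries of $(I+\alpha M_\theta)^j$ are thus at most $C\min\{\alpha j,e^{-\alpha j/2}\}$ in magnitude.

Now split $z_t$ into three parts.

- The part driven by $(\xi_j)$ is a centered Gaussian with variance at most $Cs^2\min\{t,1/\alpha\}$.
- The part driven by $(\delta_j)$ has norm at most $C\delta/\alpha^2$.
- The part driven by $X_0$, the only nonzero entry of $z_0$, has norm at most $C|X_0|$. Its $E$-component is at most $C|X_0|\min\{\alpha t,1\}\le Cs\sqrt{\iota\min\{t,1/\alpha\}}$.

Gaussian tails and a union bound give (4), and give the bound (5) for the coordinates equal to $E_{t+1}$. The third coordinate of $K_2a_t$ is at most $C(\alpha\|z_t\|+\|\xi_t\|+\|\xi_{t-1}\|+\delta)$, which completes (5).

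In the setting of (6), the only forcing is the term $-\xi_{t,1}$ in $X_{t+1}$. So $E_{t+1}$ has variance at most
$$Cs^2\sum_{j\le t}\min\{\alpha^2j^2,e^{-\alpha j}\}\le Cs^2\alpha^2\min\{t,1/\alpha\}^3.$$
The third coordinate of $K_2a_t$ is now at most $C\alpha\|z_t\|$. This proves (6). ∎

## B Proof of Trapping

### B.1 Client-side noise

*Proof of Theorem 4.1(a).* All clients have the same state, so we omit their index. The hypothesis gives $1\le\iota\le cd$, so $d$ is large and $m\ge d/3$.

With probability at least $1-CTe^{-\iota}$, Lemma A.1 holds for the model system driven by $(\xi_{t,\mathrm c})$ with $\delta=0$, and for all $t\le T$ and both blocks $J$,
$$\|\xi_{t,\mathrm c}\|\le Cs\sqrt\iota,\qquad ms^2/2\le\|\xi_{t,J}\|^2\le2ms^2,$$
$$|\langle z,\xi_{t,J}\rangle|\le s\sqrt{2\iota}\|z\|\quad\text{for }z=e_{t,J}\text{ and }z=(e_t-\xi_{t-1})_J.$$
Almost surely, $a_{t,d}$ and $a_{t,J}$ are nonzero. On this event we prove by induction that
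$$\|a_t\|^2\ge cr^2\min\{t+1,1/\mu\}^\theta,\qquad \|K_\theta a_{t,\mathrm c}\|\le\tfrac q2\|a_t\|.\tag{7}$$

As long as the first three coordinates follow the model system, the first inequality implies the second by (5). For $t+1\le1/\mu$ this uses $\iota\le c(1-\mu)d$, and for larger $t$ it uses $\iota\le c\alpha d_\theta$. Both follow from the hypothesis. Since $\|a_0\|^2\ge ms^2$, (7) holds at $t=0$.

Assume (7) through time $t$. Then $a_0,\dots,a_t$ are admissible, so the first three coordinates follow the model system through time $t+1$. By (4), $\|u_{j,\mathrm c}\|\le Cs\sqrt\iota$ for $j\le t+1$. Write $e=e_{t+1}$ and let $J$ be the block selected at time $t$. Then $\|e\|=q\|a_t\|$ and $\|e_J\|\ge\|e\|/2$.

**EF.** Here $\iota\le c\mu d$, so
$$\begin{aligned}\|a_{t+1}\|^2&\ge\|e\|^2-Cs\sqrt\iota\,\|e\|+ms^2\\&\ge(1-\mu)\|e\|^2-Cs^2\iota/\mu+ms^2\\&\ge(1-\mu)^2\|a_t\|^2+ms^2/2.\end{aligned}$$

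**Power-EF.** The vector $e_t$ vanishes on at least one block, where $a_t=\xi_t-\xi_{t-1}$ has norm at most $3s\sqrt m$. By the choice of $J$, also $\|a_{t,J}\|\le3s\sqrt m$. Write $a_{t,J}=z+\xi_{t,J}$ with $z=(e_t-\xi_{t-1})_J$. Then $\|z\|\le5s\sqrt m$, and
$$\langle a_{t,J},\xi_{t,J}\rangle\ge ms^2/2-5s^2\sqrt{2\iota m}\ge ms^2/4.$$
Since $e_J$ points along $-a_{t,J}$, it follows that $-\langle e_J,\xi_{t,J}\rangle\ge\|e\|s\sqrt m/24$. The other terms of $\langle e,u_{t+1}-u_t\rangle$ sum to at least $-Cs\sqrt\iota\|e\|$. Therefore
$$\|a_{t+1}\|\ge\frac{\langle e,a_{t+1}\rangle}{\|e\|}\ge q\|a_t\|+\frac{s\sqrt m}{48}.$$

In each case the same recursion holds at all earlier times. Summing the geometric series gives the first inequality of (7) at time $t+1$, with a constant independent of $t$. This closes the induction, and (4) gives the theorem. ∎

### B.2 Server-side noise

*Proof of Theorem 4.1(b).* The residual always vanishes on coordinates $4,\dots,d$. On these coordinates, $u_0=0$ and $u_{t+1}=(1-\alpha)u_t-\alpha\xi_t$. For $t\ge1$, the corresponding entries of $a_t$ are therefore i.i.d. centered Gaussians. Their variance is at least $c\alpha^2s^2\min\{t,1/\alpha\}$ for EF, and at least $\alpha^2s^2$ for Power-EF.

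Thus, with probability at least $1-2Te^{-cd}$, for all $1\le t\le T$ we have $a_{t,d}\neq0$ and
$$q^2\|a_t\|^2\ge c(1-\mu)d\,s^2\alpha^2\min\{t,1/\alpha\}^{2-\theta}.$$
This dominates the right side of (6), because $\iota\le c(1-\mu)d\alpha^{\theta+1}$. At time zero, $a_0=0$ and $e_1=0$, as in the model system. By induction, every later input up to time $T$ is admissible and the first three coordinates follow the model system. Now apply (4). ∎

### B.3 The sparsifier

*Proof of Theorem 4.2.* The dynamics on the three blocks do not involve the other coordinates, and they are the same at every client. At most $2\%$ of the entries of $e_t-e_{t-1}$ in a block are nonzero. The median is then zero, so $\mathcal D^p(e_t-e_{t-1})$ vanishes on the blocks. Hence the projections onto $v_1,v_2,v_3$ follow the model system with some disturbance $(\delta_t)$.

Put $\delta=3s/\sqrt m$ and $\iota=c_1\alpha k$. Choose $c_1$ small, and then the constant in $k\ge C/\alpha^2$ large, so that $\iota\ge1$, $m\ge800$, and the right sides of (4) and (5) are at most $s\sqrt m/500$.

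Let $\chi_t=\xi_t$ for EF and $\chi_t=\xi_t-\xi_{t-1}$ for Power-EF. Its entries are i.i.d. $\mathcal N(0,\bar s^2)$ with $\bar s\in\{s,\sqrt2s\}$. By Hoeffding's inequality, with probability at least $1-CTe^{-cm}$, in each block and for all $t\le T$:

- at least $8\%$ of the entries of $\chi_t$ lie in each of the intervals $\pm[\bar s/4,\bar s/2]$;
- at most $45\%$ have magnitude at most $0.55\bar s$;
- at least $60\%$ have magnitude at most $\bar s$.

The corresponding Gaussian probabilities are approximately $0.093$, $0.418$ and $0.683$.

Work on this event and that of Lemma A.1. Suppose inductively that $\|\delta_j\|\le\delta$ for $j<t$. Then (4) and (5) apply through time $t$, since they involve only these disturbances.

At most $1\%$ of a block was withheld at the previous step. On the remaining entries, $a_t-\chi_t$ is a gradient entry or a difference of two gradient entries, of magnitude at most $s/50$ by (4). Consequently the median magnitude of $a_t$ in the block lies in $[0.53\bar s,1.02\bar s]$. For each sign, at least $7\%$ of the entries have that sign and magnitude in $[0.23\bar s,0.52\bar s]$.

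The selection rule can therefore reach a total of $0.23s\lfloor m/100\rfloor\ge ms/500$, which is at least $\sqrt m|\tau_j|$ by (5). It overshoots by at most $1.02\bar s$. Hence $\|\delta_t\|\le1.02\sqrt6\,s/\sqrt m\le\delta$, closing the induction. Finally, (4) gives $|\langle v_1,x_t\rangle|\le\eta s\sqrt m\le\eta r$. ∎

## C Proof of Second-order Convergence

Put $\beta=\eta L$ and $G^2=\frac1{2T}\sum_{t<2T}\mathbb E\|\nabla f(x_t)\|^2$. We may assume $B<\infty$.

### C.1 Descent

**Lemma C.1.** If $\beta\le1/2$, every buffered method satisfies
$$G^2\le\frac{2\Delta}{\eta T}+2\beta^2B^2+2\beta\nu^2.$$

*Proof.* We have $2\langle\nabla f(y_t),\nabla f(x_t)\rangle\ge\|\nabla f(x_t)\|^2-\beta^2\|e_t\|^2$. Smoothness and (2) then give
$$\mathbb Ef(y_{t+1})\le\mathbb E\Big[f(y_t)-\frac\eta4\|\nabla f(x_t)\|^2+\frac{\eta\beta^2}2\|e_t\|^2\Big]+\frac{\eta\beta\nu^2}2.$$
Sum over $t<2T$. ∎

### C.2 Escaping saddle points

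Define the cost
$$h_t=\frac{\|\nabla f(x_t)\|^2+\beta\nu^2+\beta^2\|e_t\|^2}{\epsilon^2}+\frac{\beta\|e_t\|^2}{s^2}.$$

**Lemma C.2.** Under the hypotheses of Theorem 4.3, condition on the history before step $t_0$. Suppose that $H=\nabla^2f(y_{t_0})$ has least eigenvalue $-\gamma\le-\sqrt{\rho\epsilon}/2$, and put $\mathcal I=2\lceil\iota/(\eta\gamma)\rceil$. Then
$$\mathcal I\le C\iota^4\,\mathbb E\sum_{t=t_0}^{t_0+\mathcal I-1}h_t.$$

*Proof.* Relabel $t_0$ as $0$; the buffer $e_0$ need not vanish here. Put
$$\alpha=\eta\gamma,\quad \lambda=1+\alpha,\quad c_0=\frac1{100},\quad R=\frac{c_0\gamma}{\rho\iota},\quad b=\frac{c_0s}{\iota\sqrt\alpha}.$$
Then $2\iota\le\alpha\mathcal I\le4\iota$ and $\lambda^{\mathcal I}\ge e^\iota$. Define
$$S_t=\sum_{j\le t}\Big(\frac{\|x_j-y_0\|^2}{R^2}+\frac{\|e_j\|^2}{b^2}\Big).$$
We first show that $\mathbb ES_{\mathcal I-1}\ge\mathcal I/24$. Suppose otherwise.

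**Step 1: Coupling.** Let $v$ be a unit eigenvector for $-\gamma$. Run a second copy, marked by primes, from the same history. It uses the same samples and seeds, and $\xi_t'=(I-2vv^\top)\xi_t$. The two copies have the same law. Hats denote their differences.

Let $\mathbf 1_t$ be the indicator of $\{S_t\le\mathcal I,\ S_t'\le\mathcal I\}$. It is nonincreasing in $t$ and determined before step $t$. By Markov's inequality, $\mathcal G=\{\mathbf 1_{\mathcal I-1}=1\}$ has probability at least $11/12$. Introduce the seminorm
$$\|z\|_*^2=\frac1{\mathcal I}\,\mathbb E\sum_{t<\mathcal I}\mathbf 1_t\lambda^{-2t}\|z_t\|^2.$$
By construction, $\|\hat e\|_*\le2b$ and $\|\hat x\|_*\le2R$.

Write $\nabla f(x_t)-\nabla f(x_t')=(H+Q_t)\hat x_t$, where $\|Q_t\|\le\rho\max\{\|x_t-y_0\|,\|x_t'-y_0\|\}$. Put $A=I-\eta H$, so $\|A\|\le\lambda$. Unrolling (2) gives
$$\hat x_t=\Xi_t+\eta\hat e_t+P_t+N_t+Y_t.$$
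Each of $\Xi_t,P_t,N_t,Y_t$ has the form $-\eta\sum_{j<t}A^{t-1-j}z_j$, with $z_j$ equal to $\hat\xi_j$, $\eta H\hat e_j$, $Q_j\hat x_j$ and $\hat\zeta_j$, respectively. When $\mathbf 1_t=1$, we may insert the factor $\mathbf 1_j$ into each sum.

**Step 2: The four terms.** The vector $\lambda^{-t}\Xi_t$ is a centered Gaussian along $v$ with variance $V(1-\lambda^{-2t})$, where
$$V=\frac{4\eta^2s^2}{\lambda^2-1}\ge\frac{\eta^2s^2}\alpha.$$
In particular, $\|\Xi\|_*\le\sqrt V$.

Along an eigenvector of $H$ with eigenvalue $\omega$, the sequence $\lambda^{-t}P_t$ is the convolution of $-\eta\lambda^{-t}\hat e_t$ with the kernel $\eta\omega(1-\eta\omega)^{j-1}\lambda^{-j}$, for $1\le j<\mathcal I$. This kernel has $\ell_1$ norm at most $1$ if $\omega\ge0$, and at most $\alpha\mathcal I\le4\iota$ if $\omega<0$. Apply Young's convolution inequality in each eigendirection and sum the squares. This gives
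$$\|\eta\hat e+P\|_*\le2\eta b(1+4\iota)\le10c_0\sqrt V.$$

When $\mathbf 1_t=1$, we have $\sum_{j<t}\|Q_j\|^2\le2\rho^2R^2\mathcal I$. By Cauchy–Schwarz,
$$\|N\|_*\le\sqrt2\,\eta\mathcal I\rho R\,\|\hat x\|_*\le6c_0\|\hat x\|_*.$$

The vectors $\mathbf 1_j\hat\zeta_j$ are martingale differences with conditional second moment at most $\mathbf 1_j\ell^2\|\hat x_j\|^2/n$. Orthogonality and the hypothesis on $\ell$ give
$$\|Y\|_*^2\le\frac{\eta^2\ell^2\mathcal I}n\|\hat x\|_*^2\le c_0^2\|\hat x\|_*^2.$$

Since $\|\hat x\|_*\le\sqrt V+\|\hat x-\Xi\|_*$, these estimates imply
$$\|\hat x-\Xi\|_*\le\frac{17c_0}{1-7c_0}\sqrt V\le0.19\sqrt V.\tag{8}$$

**Step 3: The contradiction.** Let $\|\cdot\|_\circ\le\|\cdot\|_*$ be the seminorm obtained by restricting to the event $\mathcal G$ and to times $t\ge\mathcal I/2$. For a centered Gaussian $g$, Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_{\mathcal G^c}g^2]\le\sqrt{3/12}\;\mathbb Eg^2=\tfrac12\mathbb Eg^2.$$
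Hence $\|\Xi\|_\circ^2\ge(1-e^{-1})V/4$, so $\|\Xi\|_\circ\ge0.39\sqrt V$.

On the other hand, $R^2/V\le c_0^2L^3/(\rho^2\eta s^2)\le c_0^2e^\iota$. Thus $\|\hat x\|_\circ\le2R\lambda^{-\mathcal I/2}\le0.02\sqrt V$. These two bounds contradict (8).

**Step 4: From $S$ to $h$.** By (2), for $t<\mathcal I$,
$$\mathbb E\|x_t-y_0\|^2\le3\eta^2\,\mathbb E\Big[\|e_t\|^2+\mathcal I\sum_{j<\mathcal I}\|\nabla f(x_j)\|^2+\mathcal I\nu^2\Big].$$
Since $\gamma^4\ge\rho^2\epsilon^2/16$, we have $\eta^2/R^2\le C\iota^2\alpha^2/\epsilon^2$. Also $b^{-2}\le C\iota^2\alpha/s^2$. Using $\alpha\le\beta$ and $\alpha\mathcal I\le4\iota$, we conclude that
$$\mathcal I/24\le\mathbb ES_{\mathcal I-1}\le C\iota^4\,\mathbb E\sum_{t<\mathcal I}h_t.\qquad∎$$

### C.3 Convergence

*Proof of Theorem 4.3.* Call a time $t$ *curved* if $\lambda_{\min}(\nabla^2f(y_t))\le-\sqrt{\rho\epsilon}/2$. Scan $t=0,\dots,T-1$, and open the window of Lemma C.2 at each curved time not yet covered. The windows are disjoint and have length at most $8\iota/(\eta\sqrt{\rho\epsilon})\le T$.

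Whether a window opens at $t$, and its length, are determined before step $t$. By Lemma C.2 and the tower property, the expected number of curved times is therefore at most $C\iota^4\sum_{t<2T}\mathbb Eh_t$.

If $t$ is not curved and $x_t$ is not an $\epsilon$-SOSP, then either $\|\nabla f(x_t)\|>\epsilon$ or $\rho\eta\|e_t\|>\sqrt{\rho\epsilon}/2$. Since $\rho\epsilon\le L^2$, both cases give $h_t\ge1/4$. The failure probability is thus at most $C\iota^4T^{-1}\sum_{t<2T}\mathbb Eh_t$. Lemma C.1 completes the proof. ∎

### C.4 Compression error bound

For a family of client sequences, write
$$|||z|||^2=\frac1{2Tn}\sum_{t<2T}\sum_i\mathbb E\|z_t^{(i)}\|^2.$$
Put $\bar B=|||e|||$. It is finite by induction on $t$, and $B\le\bar B$ by Jensen's inequality. Let $\bar r=r$ for client-side noise and $\bar r=0$ for server-side noise.

**Lemma C.3.** In the setting of Corollary 4.4, if $\beta\le\mu/16$, then
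$$\begin{aligned}
\text{EF:}\quad&\bar B^2\le4q^2G^2/\mu^2+2q^2(\sigma^2+\bar r^2)/\mu,\\
\text{Power-EF:}\quad&\bar B\le(4q/\mu)\big[\sqrt{\Phi/T}+\beta(G+\nu)+2\sigma+2\bar r\big].
\end{aligned}$$

*Proof.* For EF, the fresh noise is centered, so each client satisfies
$$\mathbb E\|e_{t+1}\|^2\le q\,\mathbb E\|e_t\|^2+\frac{q^2}{1-q}\mathbb E\|\nabla f(x_t)\|^2+q^2(\sigma^2+\bar r^2).$$
Sum over $t$ and use $1-q\ge\mu/2$.

For Power-EF, (1) and the triangle inequality give
$$\bar B\le q(1+2q^p)\bar B+q\,|||(u_t-u_{t-1})|||.$$
By (2), the increments $x_t-x_{t-1}$ have root mean square at most $\eta(G+\nu+2\bar B)$. Separating the initial gradient, the gradient differences and the noise yields
$$|||(u_t-u_{t-1})|||\le\sqrt{\Phi/T}+\beta(G+\nu+2\bar B)+2\sigma+2\bar r.$$
Since $q^p\le\mu/16$ and $\beta\le\mu/16$, the total coefficient of $\bar B$ on the right is at most $1-\mu/4$. Rearranging proves the claim. ∎

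With exact gradients, $r=0$ and $\beta=c\mu$, Lemmas C.1 and C.3 give the first-order entries of Table 1.

*Proof of Corollary 4.4.* For a small constant $c_1$ and then a large constant $C_1$, choose
$$\iota=C_1\log\frac{2dL^2}{\rho\epsilon},\quad\kappa=\frac{c_1}{\iota^4},\quad\beta=\frac\kappa\Lambda,\quad r^2=\frac{\kappa\epsilon^2}\beta,\quad T=\Big\lceil\frac\Phi{\kappa\beta\epsilon^2}\Big\rceil.$$
Then $L^3/(\rho^2\eta s^2)=dL^4/(\kappa\rho^2\epsilon^2)\le e^\iota$. The other hypotheses of Theorem 4.3 follow from the definition of $\Lambda$ and from $\Delta\ge\sqrt{\epsilon^3/\rho}$.

The first two terms in that theorem's bracket sum to at most $3\kappa$. The last two sum to at most $2\beta^2dB^2/(\kappa\epsilon^2)$. So it suffices to prove
$$\beta^2dB^2\le C\kappa^2\epsilon^2.\tag{9}$$

Lemma C.1 gives $G^2\le6\kappa\epsilon^2+2\beta^2\bar B^2$. Substitute this into Lemma C.3, and absorb the $\bar B$ term using $\beta\le\kappa\mu$. We obtain
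$$dB^2\le C\cdot\begin{cases}d_2\kappa\epsilon^2+d_1(\sigma^2+\bar r^2)&\text{(EF)},\\ d_2(\beta\kappa\epsilon^2+\sigma^2+\bar r^2)&\text{(Power-EF)}.\end{cases}$$
In all cases $\beta^2d_\theta\sigma^2\le\kappa^2\epsilon^2$. With client-side noise, the other terms satisfy (9) because $\beta d_\theta\le\kappa$ and $\beta\le\mu$. With server-side noise, they do so because $\bar r=0$ and $\beta^{\theta+1}d_2\le\kappa$. The failure probability is therefore at most $Cc_1\le1/4$. ∎

## D Proof of Tight Complexity

*Proof of Theorem 4.5.* When $f_i=f$, smoothness gives $\Phi\le3L\Delta$, so the upper bounds follow from Corollary 4.4.

For the lower bounds, let $(\eta,r,p,T)$ succeed on every instance, and put $\beta=\eta L\le1/2$. We test three instances. The first two use the identity compressor, for which all the methods reduce to perturbed gradient descent.

**Step 1: $\beta r^2\le12\epsilon^2$.** Suppose not, and take $f=L\|x\|^2/2$ with $\|x_0\|^2=2\Delta/L$. Each gradient $\nabla f(x_t)$ is Gaussian.

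For $t\le1/\beta$, its mean has norm at least $\sqrt{2L\Delta}/4>\epsilon$. By symmetry about the mean, $\Pr(\|\nabla f(x_t)\|\le\epsilon)\le1/2$.

For $t>1/\beta$, its covariance is a multiple of the identity, with variance at least $\beta s^2/3$. A ball about the origin has the largest Gaussian measure when the mean is zero, so the same probability is at most $\Pr(\chi_d^2\le d/4)\le1/2$. This contradicts success.

**Step 2: $T>L\Delta/(16\beta\epsilon^2)$.** Take $x_0=0$ and $f(x)=\varphi(x_1)$. Here $\varphi'=-2\epsilon$ up to $\Delta/(4\epsilon)$, then rises smoothly to zero over an interval of length $L/\rho$, and stays zero. This satisfies Assumption 2.1, because $\epsilon\le cL^2/\rho$ and $\Delta\ge L^3/\rho^2$.

If $T\le\Delta/(16\eta\epsilon^2)$, the total drift is at most $\Delta/(8\epsilon)$. By Kolmogorov's maximal inequality and Step 1, the accumulated noise in the first coordinate ever exceeds $\Delta/(8\epsilon)$ with probability at most
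$$\frac{64\epsilon^2\eta^2s^2T}{\Delta^2}\le\frac{48\epsilon^2}{L\Delta}\le\frac12.$$
Otherwise every iterate has gradient norm $2\epsilon$. This again contradicts success.

**Step 3: $\beta$ must be small.** Fix a smooth, compactly supported $\varphi_0$ that equals $-z^2/2$ on $[-1,1]$. Take $x_0=0$, $\gamma=c_1L$ and
$$f(x)=\gamma(L/\rho)^2\varphi_0(\rho x_1/L),$$
adding $\frac\gamma2\sum_{j\ge4}x_j^2$ in the server-side case. For small $c_1$, Assumption 2.1 holds. On the slab $|x_1|\le L/\rho$, this is the quadratic of Theorem 4.1. No point of the slab is an $\epsilon$-SOSP, since $\gamma>\sqrt{\rho\epsilon}$. In particular $r>0$, as otherwise the iterates stay at the origin.

Let $N$ be the expression inside $\tilde\Theta$ in the statement. We may assume $T\le N$. Put $\iota=\log(CN)$, so that the failure probability in Theorem 4.1 is at most $1/2$.

Suppose this $\iota$ satisfies the hypothesis of that theorem. Then $\iota\le d$, and by Step 1 the trapping radius obeys
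$$Cs\sqrt{\eta\iota/\gamma}\le C(\epsilon/L)\sqrt{\iota/d}\le L/\rho.$$
With probability at least $1/2$, the trajectory on the quadratic stays in the slab, and hence coincides with the trajectory on $f$. This contradicts success, so the hypothesis must fail.

In case (a), the assumption on $d$ ensures $\iota\le cd_\theta\mu^2$. The failure therefore means $\beta\le C\iota/d_\theta$. In case (b), it means $\beta\le C(\iota/d)^{1/(\theta+1)}$. In both cases, Step 2 gives $T\ge cN/\log(CN)$. ∎
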